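\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sd}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nset}{\mathbb{N}_0}
\newcommand{\zmax}{\overline{\mathbb{Z}}_{\max}}
\newcommand{\res}{\backslash}
\newcommand{\dres}{\backslash_{\bullet}}
\newcommand{\val}{\operatorname{val}}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{Projectors for two-sided constraints over periodic series\\ and semirings of intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brunsch, Hardouin, Maia and Raisch gave a projector on the solutions of $A\otimes X\preceq X\preceq B\odot X$ over an idempotent semiring. It requires an associativity assumption and, over non-decreasing power series, monomial entries in $B$. Both restrictions are removed here, with $\odot$ extended from monomials in the least order preserving way. The main result is that, for periodic $A$ and $B$ with real coefficients, the projector maps periodic series to periodic series, with a bound on the period which does not depend on the coefficients. The same holds for periodic two-sided systems $C\otimes X\preceq D\otimes X$. For integer coefficients in binary and exponents in unary, the projection is computable in exponential time, and comparing one of its coefficients with a threshold is PSPACE-complete. An exact projector over semirings of intervals is also given.
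\end{abstract}

\section{Introduction}

Synchronization and delay constraints become linear when they are written over an idempotent semiring \cite{BCOQ}. Lower bounds on delays read $A\otimes Y\preceq Y$. Upper bounds read $Y\preceq B\odot Y$, where $(B\odot Y)_{ij}=\bigwedge_k b_{ik}\odot y_{kj}$. The main result of Brunsch, Hardouin, Maia and Raisch \cite[Prop.~36]{BHMR} concerns a monoid law $\odot$ which distributes over infima, with dual residual $\dres$ and $\wedge$-closure $B_\ast$. It states that, if
\begin{equation}\label{eq:H}
B_\ast\dres(A^\ast\otimes X)=(B_\ast\dres A^\ast)\otimes X\quad\text{for all }X,
\end{equation}
then the greatest $Y\preceq X$ such that
\begin{equation}\label{eq:sys}
A\otimes Y\preceq Y\preceq B\odot Y
\end{equation}
is $(B_\ast\dres A^\ast)^\ast\res X$. The result is carried over to intervals, provided that (\ref{eq:H}) holds for intervals \cite[Prop.~63]{BHMR} (see also \cite{Sus}).

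In applications to discrete event systems the entries are power series, and two difficulties remain. First, $b\odot x$ is then defined only when $b$ is a monomial, and Zorzenon and Raisch \cite[footnote~4]{ZR} noticed that distributivity fails even in that case. Second, the projection must be finitely represented. Periodic series are stable under the usual operations \cite{CMQV,Gau,BT}, but the fixed point iterations used for constrained and two-sided problems \cite{CB,HLB,HCLL} need not stop over series. The strongly polynomial consistency test of \cite{ZR} concerns difference constraints, that is, systems with no sum on the greater side.

The following results are obtained, none of which assumes (\ref{eq:H}).
\begin{itemize}
\item For arbitrary periodic $A$, $B$ and $X$ with real coefficients, the projection is periodic, and its period is bounded independently of the coefficients. Periodic constraints $C\otimes Y\preceq D\otimes Y$ may be added. For integer coefficients and unary exponents, the projection is computable in exponential time, and each coefficient in polynomial space (Theorem~\ref{thm:main}).
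\item The problem is PSPACE-hard already for $2\times2$ matrices (Proposition~\ref{prop:hard}), and in general the projector has no matrix formula (Example~\ref{ex:fail}).
\item Over intervals on a complete semiring, the projector is given exactly by the projectors of the two bounds (Proposition~\ref{prop:int}). This corrects an example of \cite{BHMR}.
\end{itemize}

The closest results come from counter games. The belt theorem for one-counter nets \cite{AC,JMS} was given polynomial bounds in \cite{HLMT}, and our plan for integer data (linear growth, repetition, verification level by level) is taken from there. One-counter games with one energy component have semilinear winning sets \cite{AAH}. That result is close to our periodicity statement for integer data, but it gives no bound. These works use integrality in an essential way; here real coefficients and the uniform bound on the period are obtained from the dynamics of nonexpansive mappings.

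Section~\ref{sec:pre} recalls the tools, and Section~\ref{sec:dual} defines the projector. Section~\ref{sec:elem} studies a normal form, from which the main theorem is deduced in Section~\ref{sec:main}. Examples are given in Section~\ref{sec:ex}, and intervals are treated in Section~\ref{sec:int}.

\section{Preliminaries}\label{sec:pre}

\subsection{Semirings and series}

Throughout, $\sd$ is a complete idempotent semiring with zero $\varepsilon$, unit $e$ and top element $\top$. The greatest solution of $A\otimes Y\preceq X$ is denoted $A\res X$, and $A^\ast=\bigoplus_{k\ge0}A^k$. The mapping $X\mapsto A\res X$ preserves infima, and $A^\ast\res X$ is the greatest $Y\preceq X$ such that $A\otimes Y\preceq Y$ \cite[Ch.~4]{BCOQ}.

\begin{defn}[Non-decreasing series]
The semiring $\M$ consists of the non-decreasing mappings $a:\Z\to\R\cup\{\pm\infty\}$, with the pointwise maximum as sum and
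\[(a\otimes b)(k)=\sup_{j}\,(a(j)+b(k-j)),\]
where $-\infty$ is absorbing. The monomial $t\gamma^n$ equals $t$ for $k\ge n$ and $-\infty$ otherwise, so that $(t\gamma^n\otimes a)(k)=t+a(k-n)$. A polynomial is a finite sum of monomials. The valuation is $\val a=\inf\{k: a(k)>-\infty\}$. Series with values in $\Z\cup\{\pm\infty\}$ form the semiring $\gamma^\ast\zmax[\![\gamma]\!]$ used in \cite{BHMR}.
\end{defn}

\begin{defn}[Periodic series, size]
A series is \emph{periodic}, with period $\nu\ge1$, if it can be written $p\oplus q\otimes(\tau\gamma^\nu)^\ast$ with polynomials $p,q$ and a real $\tau\ge0$. Equivalently, $a(k)=-\infty$ for small $k$ and $a(k+\nu)=a(k)+\tau$ for large $k$. The coefficient $+\infty$ is allowed in $p$ and $q$.

The \emph{size} of a list of matrices written in this way is the number of entries, plus the number of monomials, plus the sum of the absolute values of the exponents. It does not depend on the coefficients.
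\end{defn}

\subsection{Nonexpansive mappings and energy games}

\begin{thm}[\cite{Nus,LS}]\label{thm:nonexp}
Let $\Phi:\R^N\to\R^N$ be nonexpansive for the sup-norm. Every bounded orbit of $\Phi$ converges to a periodic orbit whose period is at most $3^N$.
\end{thm}

A \emph{two-dimensional energy game} is played on a finite graph without dead ends, whose edges carry vectors of $\Z^2$. Each vertex belongs to Player~1 or Player~2, who chooses the next edge there. Player~1 wins with credit $b\in\Nset^2$ if she can keep $b$ plus the sum of the traversed vectors in $\Nset^2$ forever.

\begin{thm}[{\cite[Prop.~2.4 and Lemma~3.1]{JLS}}]\label{thm:JLS}
If Player~1 wins from a vertex with some credit, she wins from it with credit $(\beta,\beta)$, where $\beta$ is a fixed polynomial in the number of vertices and the largest absolute value of a weight.
\end{thm}

\section{Dual products without distributivity}\label{sec:dual}

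From now on $\odot$ is only assumed to be order preserving in both arguments. The existence of the projector is then a standard application of Tarski's argument \cite{Tar} (compare \cite{HLB}).

\begin{proposition}\label{prop:P}
Let $A,B\in\sd^{n\times n}$. For every $X\in\sd^{n\times m}$, System (\ref{eq:sys}) has a greatest solution $P(X)$ below $X$, and $P$ is an order preserving projector on the solution set. If moreover there is a matrix $G$ such that $b_{ij}\odot x=g_{ji}\res x$ for all $i,j,x$, then $P(X)=(A\oplus G)^\ast\res X$.
\end{proposition}

\begin{proof}
Let $Y$ be the sum of all solutions $Y'\preceq X$. Then $A\otimes Y=\bigoplus A\otimes Y'\preceq Y$, and $Y'\preceq B\odot Y'\preceq B\odot Y$ for each $Y'$. Hence $Y$ is a solution, which proves the first statement. Under the additional assumption $B\odot Y=G\res Y$, so that (\ref{eq:sys}) means $(A\oplus G)\otimes Y\preceq Y$.
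\end{proof}

\begin{defn}[Dual product of series]\label{def:odot}
In $\M$, we set $\top\odot x=\top$, and $b\odot x=b\otimes x$ for $b\neq\top$.
\end{defn}

\begin{rem}\label{rem:mono}
For $b=\top$ and for nonzero monomials this is the rule of \cite{BHMR}. It is the least order preserving extension of that rule, since $b\otimes x$ is the sum of the $m\otimes x$ over the monomials $m\preceq b$. If each entry of $B$ is $\top$ or a monomial with real coefficient, the closed form of Proposition~\ref{prop:P} applies, with $g_{ji}=\varepsilon$ or $g_{ji}=b_{ij}^{-1}$ respectively.
\end{rem}

\section{Elementary systems}\label{sec:elem}

\begin{defn}[Elementary system]
An elementary system has $N$ nodes, one of which is denoted $o$ and has no outgoing arc. Every other node $i$ is a $\oplus$-node or a $\wedge$-node, and has a finite nonempty set of arcs $(i,d,w,j)$, with \emph{shift} $d\in\{-1,0,1\}$ and real \emph{weight} $w$. We fix an integer $W\ge1$ which bounds all $|w|$.

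Let $y=(y_i)$ be a family of mappings from $\Z$ to $\R\cup\{\pm\infty\}$, not necessarily monotone. An arc \emph{holds} for $y$ at \emph{level} $k$ if
\[y_i(k)\le w+y_j(k+d).\]
The family is \emph{valid} at $(i,k)$ if some arc from $i$ holds at level $k$ (for a $\oplus$-node), if all arcs from $i$ do (for a $\wedge$-node), or if $y_o(k)\le0$ (for $i=o$). A \emph{solution} is a family which is valid everywhere and equals $-\infty$ at negative levels.
\end{defn}

Validity is preserved by suprema, by translating the levels, and by subtracting a constant $L\ge0$. At nodes other than $o$ it is also preserved by adding any real constant. Hence there is a greatest solution, denoted $x$ in this section, and $x_o=e$. Each $x_i$ is non-decreasing, because $k\mapsto x(k-1)$ is a solution.

\subsection{Growth of the greatest solution}

\begin{lem}[Pasting]\label{lem:paste}
Let $a\ge0$, and let $z$ be a family defined at levels $k\ge a$, with $z(a)\le x(a)$. Assume that $z$ is valid at every $(i,k)$ such that $k>a$ and $z_i(k)>x_i(k)$. Then $z(k)\le x(k)$ for all $k\ge a$.
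\end{lem}

\begin{proof}
Extend $z$ by $-\infty$. At each $(i,k)$, the family $\max(x,z)$ inherits validity from $x$ if $z_i(k)\le x_i(k)$, and from $z$ otherwise. So it is a solution.
\end{proof}

\begin{lem}\label{lem:types}
At levels $k\ge2N$, each $x_i$ is constantly $-\infty$, or constantly $+\infty$, or finite with bounded increments.
\end{lem}

\begin{proof}
The type of $x_i(k)$ ($-\infty$, finite or $+\infty$) changes at most twice. So there is $a\in[0,2N]$ such that no type changes between $a$ and $a+1$. Choose $L\ge0$ with $x(a+1)-L\le x(a)$. According to Lemma~\ref{lem:paste}, $x(k+1)-L\le x(k)$ for all $k\ge a$.
\end{proof}

Let $R$ be the set of nodes for which $x_i$ is ultimately finite. The \emph{rate} $\lambda_i=\liminf x_i(k)/k$ lies in $[0,\infty)$ for $i\in R$, and equals $\pm\infty$ otherwise. For $i\in R$ we put $u_i(k)=x_i(k)-\lambda_ik$.

\begin{lem}\label{lem:upper}
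For $i\in R$ and $k\ge0$, $u_i(k)\le N(W+\lambda_i)$. In particular $u_i(k)/k\to0$.
\end{lem}

\begin{proof}
For $\lambda\ge0$ put $\omega=W+\lambda$ and $M_j=\sup_{k\ge0}(x_j(k)-\lambda k)$. If the bound fails, we can choose $\lambda>\lambda_i$ such that $M_i>N\omega$. One of the $N$ intervals $(\theta,\theta+\omega]$, with $\theta=0,\omega,\dots,(N-1)\omega$, contains no $M_j$. The set $I=\{j:M_j>\theta+\omega\}$ contains $i$ and not $o$.

Let $y_j(k)=\sup_{p\ge0}(\lambda p+x_j(k-p))$. This family is valid at all nodes other than $o$, and $y_j(k)-\lambda k$ increases to $M_j$. Choose $a\ge0$ such that $y_j(k)>\lambda k+\theta+\omega$ for $j\in I$ and $k\ge a$. For an arc $(j,d,w,l)$ with $l\notin I$, we have $w+y_l(k+d)\le\lambda k+\theta+\omega$. Hence, above level $a$, every arc from $I$ which holds for $y$ ends in $I$.

The family equal to $y-\lambda a$ on $I$ and to $-\infty$ elsewhere is therefore valid above level $a$. Since $x$ is non-decreasing, $y(a)-\lambda a\le x(a)$. Lemma~\ref{lem:paste} gives $x_i(k)\ge\lambda(k-a)$ for $k\ge a$, which contradicts $\lambda>\lambda_i$.
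\end{proof}

\begin{rem}\label{rem:R}
A $\wedge$-node of $R$ has no arc to a node of rate $-\infty$, since $x$ is valid. A $\oplus$-node of $R$ has no arc to a node of rate $+\infty$, since $x$ is maximal. So, for a family which agrees with $x$ outside $R$, the arcs leaving $R$ can be ignored at levels $k>2N$.
\end{rem}

\begin{defn}[Admissible policy]
A \emph{policy} $\sigma$ consists of one arc into $R$ for each $\oplus$-node of $R$, and of all arcs into $R$ for each $\wedge$-node of $R$. The \emph{cost} of an arc $(i,d,w,j)$ is $w+\lambda_id$. The policy is \emph{admissible} if $\lambda_j\ge\lambda_i$ on each of its arcs and each of its circuits has nonnegative cost.
\end{defn}

Given an admissible policy, let $\pi_i\le0$ be the least cost of a path of $\sigma$ from $i$, possibly empty, and let $\zeta_i(k)=\lambda_ik+\pi_i$. Then $\zeta_o=0$. Since $\pi_i\le w+\lambda_id+\pi_j$ and $\lambda_i\le\lambda_j$,
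\begin{equation}\label{eq:zeta}
\text{every arc of $\sigma$ holds for $\zeta$ at all levels $k\ge1$.}
\end{equation}
Let $a\ge2N$ and $L\ge0$ be such that $x_j(a)\ge-L$ for all $j\in R$. Lemma~\ref{lem:paste}, applied to $\zeta(k-a)-L$ on $R$ and to $x$ outside $R$, yields
\begin{equation}\label{eq:lower}
x_i(k)\ge\lambda_i(k-a)+\pi_i-L\qquad(i\in R,\ k\ge a).
\end{equation}

\begin{lem}\label{lem:policy}
There is an admissible policy, hence $u$ is bounded at levels $k\ge2N$. Each positive finite rate equals $-w(\rho)/d(\rho)$ for some elementary circuit $\rho$ of total weight $w(\rho)$ and total shift $d(\rho)\ne0$.
\end{lem}

\begin{proof}
Choose $\eta>0$ such that no elementary circuit in $R$ has its cost in $[-N\eta,0)$. For $i\in R$ and a large integer $h$, let
\[\phi_i=\max_{k\ge2N}\,(u_i(k)-\eta|k-h|).\]
According to Lemma~\ref{lem:upper}, the maximum is attained at some $k_i$. From $\eta|k_i-h|\le u_i(k_i)-u_i(h)$ and the same lemma, $k_i/h\to1$ as $h\to\infty$.

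Take a policy whose arcs from $i$ hold for $x$ at level $k_i$. An arc with $\lambda_j<\lambda_i$ fails at all large levels, so for large $h$ the policy contains no such arc. In particular the rate is constant on each of its circuits. On an arc of the policy with $\lambda_j=\lambda_i$, we have $u_i(k_i)\le w+\lambda_id+u_j(k_i+d)$, hence $\phi_i\le w+\lambda_id+\phi_j+\eta$. By summation, each elementary circuit of the policy has cost at least $-N\eta$, hence at least $0$. Boundedness follows from (\ref{eq:lower}) and Lemma~\ref{lem:upper}.

Assume that a rate $\lambda>0$ is not of the stated form. Then the elementary circuits of the policy with rate $\lambda$ and nonzero shift have positive cost. So both admissibility conditions persist when $\lambda$ is replaced by a slightly larger $\lambda'$ at all nodes of rate $\lambda$. The derivation of (\ref{eq:lower}) uses only these conditions and $\lambda_o=0$. It shows that these nodes have rate at least $\lambda'$, a contradiction.
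\end{proof}

Consequently, with $\Delta=N(N+1)W$, for every $i\in R$ and every admissible policy,
\begin{equation}\label{eq:Delta}
\lambda_i\le NW,\qquad u_i\le\Delta,\qquad\pi_i\ge-\Delta.
\end{equation}

\subsection{Periodicity}

Fix $K\ge2N$ and $c$ such that $|u_i(k)|\le c-1$ for $i\in R$ and $k\ge K$. Let $g>0$ be a lower bound on the distances between distinct finite rates, and let $K_1\ge\max(K,(2c+\Delta)/g)$ be an integer.

Consider a family equal to $\lambda_ik+U_i(k)$ on $R$, with $|U_i|\le c$, and to $x$ outside $R$. At a level $k>K_1$, the difference of the rates dominates all other terms in the inequality of an arc. Validity at the nodes of $R$ is therefore governed by the following \emph{reduced rules}:
\begin{itemize}
\item an arc to a greater rate holds, and an arc to a smaller rate fails;
\item an arc with $\lambda_j=\lambda_i$ holds iff $U_i(k)\le w+\lambda_id+U_j(k+d)$;
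\item validity at $o$ means $U_o(k)\le0$.
\end{itemize}
These rules make sense for every $U$. Validity in their sense is preserved by translation, by suprema and by subtracting a nonnegative constant.

\begin{proposition}\label{prop:per}
There is a nonexpansive mapping $\Phi:\R^R\to\R^R$ such that $u(k+1)=\Phi(u(k))$ for $k\ge K_1$. Furthermore, there is $\nu\le3^N$ such that $u(k+\nu)=u(k)$ for all large $k$.
\end{proposition}

\begin{proof}
For $b\in\R^R$, let $U^b$ be the greatest $U:\Nset\to[-\infty,c]^R$ such that $U(0)\le b$ and $U$ is valid for the reduced rules at all levels $k\ge1$. If $b'\le b+t$ with $t\ge0$, then $U^{b'}-t\le U^b$.

Let $a\ge K_1$. Then $U^{u(a)}(k)\ge u(a+k)$, so the entries of $U^{u(a)}$ lie in $[-c,c]$. Lemma~\ref{lem:paste} thus applies to the family equal to $\lambda_ik+U_i^{u(a)}(k-a)$ on $R$ and to $x$ elsewhere. It gives
\begin{equation}\label{eq:tail}
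U^{u(a)}(k)=u(a+k)\qquad(k\ge0).
\end{equation}
Hence $\Phi(b)=U^b(1)$ is finite, is nonexpansive, and maps $u(a)$ to $u(a+1)$.

According to Theorem~\ref{thm:nonexp}, $u=\bar u+\delta$, where $\bar u$ has a period $\nu\le3^N$ and $\delta(k)\to0$. It remains to show that $\delta$ is ultimately zero. On arcs with $\lambda_j=\lambda_i$, the slacks
\[w+\lambda_id+\bar u_j(k+d)-\bar u_i(k)\]
take finitely many values. Choose $\eta\in(0,1]$ such that every nonzero slack exceeds $2\eta$ in absolute value. Choose $a\ge K_1$ such that $|\delta_i(k)|\le\eta$ for $k\ge a$. Let $Z=\{0,\eta\}\cup\{\delta_i(a):i\in R\}$, and let $\psi$ round each number of $[-\eta,\eta]$ upwards to $Z$.

Put $U=\bar u+\psi(\delta)$ at levels $k\ge a$. Then $U(a)=u(a)$, $U\le c$ and $U_o=0$. Consider an arc between equal rates which holds for $u$ above level $a$. Its slack is at least $-2\eta$, so it is either zero or greater than $2\eta$. In the first case the arc holds for $U$ because $\psi$ is non-decreasing. In the second case it holds because $|\psi|\le\eta$.

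By (\ref{eq:tail}), $U\le u$, that is, $\psi(\delta)=\delta$. So $\delta$ takes its values in the finite set $Z$. Since it tends to $0$, it is ultimately $0$.
\end{proof}

\subsection{Integer weights}

In this subsection the weights are integers. The finite values of $x$ are then integers, since $\lceil x\rceil$ is a solution. To make the previous results effective, the constant $L$ in (\ref{eq:lower}) has to be bounded.

\begin{lem}\label{lem:V}
There is an integer $V\ge2N$, given by a fixed polynomial in $N$ and $W$, such that $x_i(V)\ge-V$ for all $i\in R$.
\end{lem}

\begin{proof}
The idea is to summarize the behaviour at high levels by finitely many edges of an energy game.

\emph{Step 1: a policy for all high levels.} For each finite rate $\lambda$, apply to the whole family $x$ the operator $f\mapsto\max_{0\le p<\nu}(\lambda p+f(\cdot-p))$, and call the result $y$. It is valid at all nodes other than $o$, and equals $-\infty$ at negative levels and at nodes of rate $-\infty$. On $R$ it never equals $+\infty$.

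The operators commute. The one for $\lambda_i$ makes $x_i$ ultimately affine, by Proposition~\ref{prop:per}, and the others preserve this property and the rate. An inequality between affine functions is ultimately true or ultimately false. Hence there are a level $T\ge1$, at which $y$ is finite on $R$, and a policy $\sigma$ whose arcs hold for $y$ at all levels $k\ge T$. By comparing rates and summing along circuits, $\sigma$ is admissible. Let $\zeta$ be associated with it.

\emph{Step 2: descents.} A \emph{descent} is a path of $\sigma$ which, started at level $1$, reaches level $0$ at its last step and not before. When there is a descent from $i$ to $j$, let $m_{ij}$ be the infimum of the weights of such descents. According to (\ref{eq:zeta}) and (\ref{eq:Delta}), $m_{ij}\ge\zeta_i(1)-\zeta_j(0)\ge-\Delta$.

An upper bound follows from the usual hill-cutting argument \cite{VP}. In a shortest descent from $i$ to $j$, fix a highest position. For each level from $1$ to the highest, record the nodes at the last visit to that level up to this position, and at the first visit from this position on. If two levels had the same record, the segment between the visits to the lower one could be replaced by the shorter segment between the visits to the higher one. So the descent stays at levels at most $N^2$. It repeats no pair (node, level), hence it has at most $N^3$ arcs, and $m_{ij}\le N^3W$.

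\emph{Step 3: the game.} Each $i\in R$ gives three vertices.
\begin{itemize}
\item Vertex $i$ belongs to Player~1 and has edges of weight $(0,0)$ to $i'$ and $i''$.
\item Vertex $i'$ belongs to Player~1 if $i$ is a $\oplus$-node, and to Player~2 otherwise. It has an edge of weight $(d,w)$ to $j$ for each arc $(i,d,w,j)$ with $j\in R$.
\item Vertex $i''$ belongs to Player~2. It has an edge of weight $(-1,m_{ij})$ to $j$ whenever $m_{ij}$ is defined.
\end{itemize}
Vertices left without an edge belong to Player~2 and receive a loop of weight $(0,0)$.

Let $L$ bound $y$ from above on $R$ at levels up to $T$. Player~1 can maintain, at each visit to a vertex $i\in R$, an energy $(k,t)$ such that $k\le T$ and $t\ge L-y_i(k)$. These conditions imply $k\ge0$ and $t\ge0$. If $k<T$, she moves to $i'$ and uses the validity of $y$. If $k=T$, she moves to $i''$ and uses $y_i(T)\le m_{ij}+y_j(T-1)$, which follows from Step~1. So she wins from every $i\in R$ with some credit. According to Theorem~\ref{thm:JLS}, she wins with credit $(\beta,\beta)$, where $\beta$ is polynomial in $N$ and $W$.

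\emph{Step 4: back to the system.} Let $-z_i(k)$ be the least $t$ such that Player~1 wins from $i$ with credit $(k,t)\in\Nset^2$, with $z_i(k)=-\infty$ if there is none. Then $z\le0$ and $z_i(\beta)\ge-\beta$. We ignore the arcs leaving $R$. If $z_i(k)$ is finite, her first move shows that either $z$ is valid at $(i,k)$, or
\begin{equation}\label{eq:desc}
z_i(k)\le m_{ij}+z_j(k-1)\quad\text{whenever $m_{ij}$ is defined.}
\end{equation}
Let $\tilde z_l(k')$ be the supremum of $z_i(k)-w(\rho)$. Here $(i,k)$ ranges over the pairs with $z_i(k)$ finite which satisfy (\ref{eq:desc}), and $\rho$ over the paths of $\sigma$, possibly empty, from $(i,k)$ to $(l,k')$ which stay at levels at least $k$. Put $\hat z=\max(z,\tilde z)$.

Extending such a path by an arc $(l,d,w,j)$ of $\sigma$ gives either a path of the same kind or a translated descent. In both cases $z_i(k)-w(\rho)-w\le\hat z_j(k'+d)$. Hence $\hat z$ is valid, at nodes other than $o$, wherever it equals $\tilde z$. Where $z>\tilde z$, Inequality (\ref{eq:desc}) fails, so $z$ is valid and so is $\hat z$. By (\ref{eq:zeta}), a path $\rho$ as above which ends at $o$ has weight at least $\zeta_i(1)\ge-\Delta$, hence $\hat z_o\le\Delta$.

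According to Remark~\ref{rem:R}, Lemma~\ref{lem:paste} applies with $a=2N$ to the family equal to $\hat z(k-2N-1)-\Delta$ on $R$ and to $x$ elsewhere. It gives $x_i(\beta+2N+1)\ge-\beta-\Delta$. So $V=\beta+2N+1+\Delta$ is suitable.
\end{proof}

\begin{proposition}\label{prop:algo}
With the weights, $k$ and $t$ written in binary, the inequality $x_i(k)\ge t$ can be decided in polynomial space. A periodic representation of $x$ can be computed in exponential time.
\end{proposition}

\begin{proof}
According to Lemma~\ref{lem:policy}, the finite rates are fractions with denominators at most $N$, so we can take $g=1/N^2$. By (\ref{eq:lower}) with $a=L=V$ and by (\ref{eq:Delta}), we can take $K=V$, and $c$ and $K_1$ equal to fixed polynomials in $N$ and $W$. From level $V$ on, $u(k)$ takes at most $(2cN+1)^N$ values. By Proposition~\ref{prop:per}, it repeats between $K_1$ and $K_2=K_1+(2cN+1)^N$, and any such repetition gives a period.

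The finite values below level $V$ are also bounded. Let the integer $c'$ bound the absolute finite values at level $V$, and assume that a finite value below level $V$ exceeds $c'+NVW$ in absolute value. There are at most $NV$ finite values below level $V$. So this value is separated from $[-c',c']$ by a block of $W$ consecutive integers containing none of them. Add $1$ to all finite values below level $V$ which lie beyond the block. Since $|w|\le W$, every arc which held still holds, and this contradicts the maximality of $x$.

A nondeterministic algorithm now guesses the rates (infinite, or fractions as above in $[0,NW]$, with $\lambda_o=0$) and levels $K_1\le k_1<k_2\le K_2$. It then guesses vectors $y(0),\dots,y(k_2+1)$ one after the other, within the above bounds, and checks validity at levels $0,\dots,k_2$. From level $k_1$ on, it checks that $y_j=\lambda_j$ for infinite rates, and that $U_j(k')=y_j(k')-\lambda_jk'$ lies in $[-c,c]$ for finite rates. Finally it checks that $U(k_2)=U(k_1)$ and $U(k_2+1)=U(k_1+1)$.

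The reduced rules apply to the guessed rates as well. So continuing $U$ periodically turns every accepted guess into a solution, and $x$ is one of these. The algorithm answers yes if this solution satisfies $y_i(k)\ge t$, which is read from one of the guessed vectors. Only a bounded number of vectors, each of polynomial length, are stored. Savitch's theorem gives the first statement.

All values of $x$ up to level $K_2$ are thus computable in exponential time. The values at level $K_1+1$ determine the rates, since $g(K_1+1)>2c$. A repetition of $u$ then gives the representation.
\end{proof}

\section{The Inequality $A\otimes X\preceq X\preceq B\odot X$ over periodic series}\label{sec:main}

\begin{thm}\label{thm:main}
There is a polynomial $q$ with the following property. Let $A,B,C,D,X$ be matrices over $\M$, of compatible dimensions and total size $s$. Assume that their entries are periodic, except that entries of $B$ and $X$ may also be $\top$. With $\odot$ as in Definition~\ref{def:odot}, the system
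\[A\otimes Y\preceq Y\preceq B\odot Y,\qquad C\otimes Y\preceq D\otimes Y,\qquad Y\preceq X\]
has a greatest solution $Y$, which is $P(X)$ when $C=D$. Furthermore:
\begin{enumerate}
\item Each entry of $Y$ is $\top$ or is periodic with period at most $2^{q(s)}$.
\item If the finite coefficients of the data are integers bounded in absolute value by $W\ge1$, then the finite coefficients of $Y$ are integers, and $Y$ can be computed in time $2^{q(s+\log W)}$. For integers $t,k$, the inequality $t\gamma^k\preceq y_{ij}$ can be decided in space polynomial in $s$, $\log W$ and the binary lengths of $t$ and $k$.
\end{enumerate}
\end{thm}

\begin{proof}
The first two inequalities consist of the rows of $A\otimes Y\preceq Y$ and of the rows $y_{il}\preceq b_{ij}\otimes y_{jl}$ with $b_{ij}\ne\top$. So they can be included in $C\otimes Y\preceq D\otimes Y$, with a polynomial increase of $s$. Sums of solutions are solutions, and the columns are independent. It remains to reduce the vector system $C\otimes y\preceq D\otimes y$, $y\preceq X$ to an elementary system whose number of nodes is polynomial in $s$, and whose weights are $0$, $\pm1$ or, up to sign, coefficients of the data. Propositions~\ref{prop:per} and~\ref{prop:algo} then give both statements.

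\emph{Step 1: valuations.} Let $J$ be the least set of indices which contains every $j$ with $X_j\ne\top$ and obeys the following rule: if a row $h$ has $d_{hl}=\varepsilon$ for all $l\notin J$, then $J$ contains every $j$ with $c_{hj}\ne\varepsilon$. Such rows involve only unknowns in $J$. All other rows are satisfied when the unknowns outside $J$ equal $\top$. So these unknowns equal $\top$ in the greatest solution, and we delete them together with these other rows.

The valuation of a product of nonzero series is the sum of their valuations. Induction along the construction of $J$ therefore gives $\val y_j\ge-2s^2$ in every solution. We multiply $X$, hence the greatest solution, by $\gamma^{4s^2}$. Now every solution has valuations at least $2s$, and all exponents in $X$ are nonnegative.

\emph{Step 2: auxiliary unknowns.} With one new unknown $z_h$ per row, the system reads
\[c_{hj}\otimes y_j\preceq z_h,\qquad z_h\preceq\bigoplus_ld_{hl}\otimes y_l,\qquad y_j\preceq X_j\otimes x_o\quad(X_j\ne\top),\]
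where $x_o=e$. A periodic series is a finite sum of terms $m\,r^\ast$. Here $m$ is a monomial with real coefficient, and $r$ is either $\tau\gamma^\nu$ with $\nu\ge1$, or $1\gamma^0$. Indeed $(0\gamma)^\ast=e$ and $(1\gamma^0)^\ast=+\infty\gamma^0$. Each term receives a new unknown $v$.

A condition $m\,r^\ast y\preceq z$ is replaced by $y\preceq v$ and $v\preceq m^{-1}z\wedge r^{-1}v$. These inequalities imply the condition, and conversely $v=r^\ast y$ satisfies them.

A term $m\,r^\ast y$ on a right-hand side, with $\nu\ge1$, is replaced by $v$, subject to $v\preceq my\oplus rv$. If $\val v\ge0$, iterating this inequality gives $v\preceq m\,r^\ast y$. Conversely $v=m\,r^\ast y$ satisfies it.

Assume first that $r=1\gamma^0$ occurs on no right-hand side. Each unknown is now bounded by a sum or by an infimum of monomial multiples of unknowns, and it becomes a $\oplus$-node or a $\wedge$-node. A factor $t\gamma^n$ becomes a chain of $\max(1,|n|)$ arcs, with total shift $-n$ and total weight $t$. An empty infimum becomes a loop with $(d,w)=(0,0)$, and an empty sum a loop with $(d,w)=(-1,0)$.

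By Step~1, all auxiliary series, including the shifted ones along the chains, can be chosen with nonnegative valuation. So every solution of the given system extends to a solution of the elementary system. Conversely the greatest solution of the elementary system is non-decreasing and restricts to a solution of the given one. The greatest solutions therefore agree.

\emph{Step 3: infinite coefficients.} A right-hand term with $r=1\gamma^0$ leads to $v\preceq+\infty\gamma^0\otimes v'$ and $v'\preceq my$. The first inequality is an arc of weight $+\infty$. The proofs of Lemmas~\ref{lem:paste} and~\ref{lem:types} remain correct with such arcs. So, in the greatest solution, each $v'$ has its valuation in $\{0,\dots,2N,\infty\}$.

Choose such a value $n$ for each $v'$, and replace $+\infty\gamma^0\otimes v'$ by the constant $+\infty\gamma^n$, or by $\varepsilon$ if $n=\infty$. These constants are obtained from the two loops above, so this gives an elementary system with $O(N^2)$ nodes. Call the choice \emph{consistent} if $\val v'\le n$ for each $v'$ in the greatest solution of that system. This solution then satisfies the inequalities which were replaced.

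The true valuations form a consistent choice and give back the true greatest solution. Every other consistent choice gives a smaller or equal solution, so the true valuations form the least consistent choice. For integer data it is found in polynomial space, by trying all choices with Proposition~\ref{prop:algo}.
\end{proof}

The space bound cannot be lowered to polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$, even for System (\ref{eq:sys}) alone.

\begin{proposition}\label{prop:hard}
Deciding whether $t\gamma^k\preceq P(X)_1$ is PSPACE-hard, even if $n=2$, $A=\varepsilon$, the entries of $B$ are polynomials or $\top$, and all numbers are integers written in unary.
\end{proposition}

\begin{proof}
Emptiness of alternating automata over a one-letter alphabet is PSPACE-complete \cite{Hol,JS}, and so is universality, by complementation. Let $S_i\subseteq\Nset$ be the set of lengths accepted from state $i$, the initial state being $1$. These sets form the greatest solution of $S_i\subseteq(f_i(S)+1)\cup Z_i$. Here $f_i$ is the transition formula, read with $\cup$ and $\cap$, and $Z_i$ is $\{0\}$ for accepting states and empty otherwise. Add an unknown $S_\iota\subseteq S_1\cap(S_\iota-1)$. The automaton is universal iff $0\in S_\iota$ in the greatest solution.

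By splitting formulas and inserting copies, we obtain unknowns $S_1,\dots,S_h$ with two constraints each. The first is $S_i\subseteq\Omega_i$, where $\Omega_i$ is $\emptyset$, $\{0\}$ or $\Nset$. The second bounds $S_i$ by the union or the intersection of two terms $S_j+d$, with $j\ne i$ and $|d|\le1$.

We encode the index in a residue by means of a Sidon set. Let $\alpha_i=i+2hi^2$ and $\ell=2\alpha_h$. The differences $\alpha_i-\alpha_j$, $i\ne j$, are nonzero and distinct modulo $\ell$, since they lie in $(-\ell/2,\ell/2)$ and determine $i-j$ and $i^2-j^2$. Put $S=\bigcup_i(\ell S_i+\alpha_i)$ and $\Omega=\bigcup_i(\ell\Omega_i+\alpha_i)$.

A term $S_j+d$ in the constraint of $S_i$ gets the code $\ell d+\alpha_i-\alpha_j$. The number $\ell k+\alpha_{i'}$ lies in the translate of $S$ by this code iff $i'=i$ and $k\in S_j+d$. Let $F_1$ (resp.\ $F_2$) contain the codes of both terms of each union and of the first (resp.\ second) term of each intersection. The constraints are then equivalent to
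\begin{equation}\label{eq:sets}
S\subseteq\Omega\cap(S+F_1)\cap(S+F_2).
\end{equation}

Write $\widehat F=\bigoplus_{k\in F}k\gamma^k$. The series $\widehat\Omega$ is periodic, and we take
\[B=\begin{pmatrix}\widehat F_1&\widehat F_2\\ e&\top\end{pmatrix},\qquad X=\begin{pmatrix}\widehat\Omega\\ \widehat\Omega\end{pmatrix}.\]
Then $P(X)_1$ is the greatest $y$ such that $y\preceq\widehat\Omega\wedge\widehat F_1y\wedge\widehat F_2y$. If $S$ satisfies (\ref{eq:sets}), then $\widehat S$ is such a $y$. Conversely such a $y$ has $y(k)\le k$ for all $k$, and $\{k:y(k)=k\}$ satisfies (\ref{eq:sets}). Hence the automaton is universal iff $\alpha_\iota\gamma^{\alpha_\iota}\preceq P(X)_1$. All numbers used are $O(h^3)$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{exmp}[Matrix formulas]\label{ex:fail}
Let $a=e\oplus1\gamma$. As in \cite[footnote~4]{ZR}, distributivity fails:
\[a\wedge(1\gamma\otimes a)=1\gamma\ \succ\ 0\gamma\oplus1\gamma^2=(e\wedge1\gamma)\otimes a.\]
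Below, $A=\varepsilon$ and the unspecified entries of $B$ are $\top$.

For $n=2$ and $b_{12}=a$, the projector maps $(\top,y)^T$ to $(a\otimes y,y)^T$. It does not preserve infima, so it is not of the form $X\mapsto G\res X$ for any matrix $G$.

For $n=3$, let $b_{12}=b_{32}=e$, $b_{13}=1\gamma$ and $X=(\top,a,\top)^T$. Then $P(X)_1=1\gamma$. Since $(B_\ast)_{12}=e\wedge1\gamma$, the first entry of $(B_\ast\dres A^\ast)^\ast\res X$ is at most $0\gamma\oplus1\gamma^2$. Over series, this formula can therefore miss the greatest solution even for monomial $B$. The closed form of Remark~\ref{rem:mono} should be used instead.
\end{exmp}

\begin{exmp}[An infinite iteration]
Consider $y_2\preceq y_1\oplus1\gamma\otimes y_2$ with $X=(e,(\sqrt2\gamma)^\ast)^T$. Starting from $X$, repeat $y_2\leftarrow y_2\wedge(y_1\oplus1\gamma\otimes y_2)$. After $h$ steps, $y_2(k)=k$ for $0\le k\le h$, and $y_2(k)=h+\sqrt2(k-h)$ for $k\ge h$. Every iterate has rate $\sqrt2$, whereas the greatest solution $y_2=(1\gamma)^\ast$ has rate $1$.
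\end{exmp}

\section{Interval Analysis}\label{sec:int}

In a semiring of intervals $\mathbf{x}=[\underline x,\overline x]$, the operations and the order act on each bound separately \cite{LSob,BHMR}. For interval matrices $\mathbf A$ and $\mathbf B$, let $\underline P$ and $\overline P$ be the projectors of Proposition~\ref{prop:P} for $(\underline A,\underline B)$ and $(\overline A,\overline B)$.

\begin{proposition}\label{prop:int}
Over any complete semiring with an order preserving law $\odot$, the greatest $\mathbf Y\preceq\mathbf X$ such that $\mathbf A\otimes\mathbf Y\preceq\mathbf Y\preceq\mathbf B\odot\mathbf Y$ is
\[\mathbf P(\mathbf X)=\bigl[\,\underline P\bigl(\underline X\wedge\overline P(\overline X)\bigr),\ \overline P(\overline X)\,\bigr].\]
Over $\M$, if the bounds of the data satisfy the assumptions of Theorem~\ref{thm:main}, its conclusions hold for both bounds of $\mathbf P(\mathbf X)$.
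\end{proposition}

\begin{proof}
An interval solution is a pair $\underline Y\preceq\overline Y$ of solutions of the two bound systems. If $\mathbf Y\preceq\mathbf X$, then $\overline Y\preceq\overline P(\overline X)$. Hence $\underline Y\preceq\underline X\wedge\overline P(\overline X)$, and $\mathbf Y\preceq\mathbf P(\mathbf X)$. The displayed bounds form such a pair below $\mathbf X$. For the last statement, apply Theorem~\ref{thm:main} to the two bound systems together with the rows $\underline Y\preceq\overline Y$.
\end{proof}

\begin{cor}
Assume that $\underline P(X)=H_1^\ast\res X$ and $\overline P(X)=H_2^\ast\res X$, where $H_1=\underline B_\ast\dres\underline A^\ast$ and $H_2=\overline B_\ast\dres\overline A^\ast$. According to \cite{BHMR}, this is always so in $\zmax$. The expression of \cite[Prop.~63]{BHMR},
\[\bigl[\,(H_1^\ast\res\underline X)\wedge((H_1\oplus H_2)^\ast\res\overline X),\ (H_1\oplus H_2)^\ast\res\overline X\,\bigr],\]
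equals $\mathbf P(\mathbf X)$ for all $\mathbf X$ if and only if $H_1\preceq H_2^\ast$.
\end{cor}

\begin{proof}
A residuated mapping is determined by its residual. So the upper bounds agree for all $\overline X$ iff $(H_1\oplus H_2)^\ast=H_2^\ast$, that is, iff $H_1\preceq H_2^\ast$. In that case $H_1^\ast\res(H_2^\ast\res\overline X)=H_2^\ast\res\overline X$. Since residuals preserve infima, the lower bounds agree too.
\end{proof}

\begin{exmp}
Example~64 of \cite{BHMR} is set in $\zmax$ with $n=5$, and every entry of $\mathbf X$ is $[10,14]$. The entries of $\mathbf A$ other than $\varepsilon$ and those of $\mathbf B$ other than $\top$ are
\[\begin{array}{c|ccccc}
(i,j)&(2,1)&(2,3)&(2,5)&(4,3)&(4,5)\\\hline
\mathbf a_{ij}&[7,11]&[8,14]&[2,7]&[4,12]&[1,5]\\
\mathbf b_{ij}&[11,16]&[15,19]&[7,10]&[13,18]&[5,9]
\end{array}\]
In the upper system, $y_2\le14$ forces $y_1\le3$, $y_3\le0$ and $y_5\le7$. The vector $(3,14,0,14,7)^T$ solves the upper system, and $(3,10,0,10,7)^T$ solves the lower one. Hence
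\[\mathbf P(\mathbf X)=([3,3],\ [10,14],\ [0,0],\ [10,14],\ [7,7])^T.\]
The vector reported in \cite{BHMR} has $[10,12]$ as its fourth entry, so it is not the greatest solution. Assumption (\ref{eq:H}) thus fails for these intervals, although it holds for each bound.
\end{exmp}

\section{Conclusion}

The projector on the solutions of $A\otimes Y\preceq Y\preceq B\odot Y$ needs no associativity assumption, either over a complete semiring or over its intervals. For periodic data with real coefficients it preserves periodicity, also in the presence of two-sided constraints. For integer coefficients and unary exponents it is computable, and its threshold problem is PSPACE-complete. The polynomial bounds inherited from Theorem~\ref{thm:JLS} have a high degree, so the algorithm given here establishes computability and is not meant as a practical procedure.

\end{document}
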